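# An Exponential Margin Gap Between Absent Multiple Kernel Learning and Label-Free Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absent multiple kernel learning (AMKL) classifies each sample from its observed channels by maximizing a sample-based margin. It has outperformed several imputation methods in experiments, which leaves open whether a better imputer would close the gap. This paper proves lower bounds against every imputer that does not use the labels, even one that knows the unlabeled distribution exactly. We give a family of problems with $m$ channels, each observed independently with a small probability $q$, in which the label depends on which channels are present. The sample-based margin is constant, and AMKL reaches any fixed error with $\tilde O(q^{-1}\log m)$ samples. In contrast, after any label-free imputation and with polynomially many normalized kernels, the hinge loss stays above a positive constant unless the norm of the classifier is $2^{\Omega(1/q)}$ or exceeds a prescribed polynomial in $m$. For representations of polynomial dimension the second alternative disappears. Their margin can then be forced down to $2^{-m^{\Omega(1)}}$, even if an inverse-polynomial fraction of the samples is discarded. Zero-filling attains norm $2^{O(1/q)}$ at constant sample-based margin and constant loss, so the exponential dependence on $1/q$ is tight. No such gap exists against ideal imputation when absence is independent of the complete sample and its label.

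**Index Terms**—absent data learning, multiple kernel learning, imputation, margin complexity, decision lists

## 1 Introduction

Multiple kernel learning (MKL) combines several channels of each sample in one large-margin classifier. When some channels are absent, the usual remedy is to fill them in and run MKL on the result. Chechik et al. [2] proposed to measure the margin of each sample in the space of its observed features instead. Liu et al. [1] extended this sample-based margin to MKL. Their absent MKL (AMKL) outperformed zero, mean, EM and low-rank imputation, and its advantage grew with the missing ratio.

Such experiments cannot show whether the weakness lies in those four imputers or in imputation itself. An imputer may be learned from unlimited unlabeled data, and it may write any function of the observed channels into the absent ones. Moreover, almost every imputation is asymptotically optimal when a universal learner follows it [3]. The question behind AMKL is therefore quantitative: *can some imputation, followed by a standard large-margin method, always recover the benefit of the sample-based margin?*

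This paper answers the question negatively for imputers that do not use labels. Its contributions are as follows.

- We give a family of problems with constant sample-based margin, in which each channel is observed independently with a small probability $q$. For each fixed $t$, every label-free representation with $m^t$ normalized kernels has hinge loss bounded away from zero at all norms up to $\min\{m^t,2^{\Omega(1/q)}\}$ (Theorem 1).
- If the representation has polynomial dimension, the bound extends to all norms up to $2^{\Omega(1/q)}$, with $1/q$ as large as a small power of $m$. It also survives the removal of an inverse-polynomial fraction of the samples (Theorem 2).
- Under independent absence, zero-filling matches these bounds up to the constant in the exponent (Theorem 3). The gap requires absence to be informative (Proposition 1).
- We derive exponential gaps in sample size. One concerns the hinge loss of standard MKL (Corollary 1). The other concerns the classification error of kernel machines when an irrelevant channel is added (Corollary 2).

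The closest earlier results are the exponential margin lower bounds for decision lists and halfspaces [5]–[7]. They differ from ours in three ways. (1) Their hard distribution depends on the target, so they do not constrain a representation fitted to the unlabeled data. Here all targets share one product distribution. (2) They concern the smallest margin over the whole domain, whereas we bound the average loss. (3) On our family the direct method is efficient and needs only polylogarithmically many samples when $1/q$ is of order $\log m$, which gives a separation between two learning methods.

## 2 Related Work

### 2.1 The Sample-based Margin

A *record* consists of a set $S\subseteq[m]$ of observed channels and their values $x^{(p)}$, $p\in S$. Channel $p$ has a feature map $\phi_p$ into the unit ball of a Hilbert space. For $\omega=(\omega_1,\dots,\omega_m)$, write

$$\|\omega\|=\sum_{p}\|\omega_p\|,\qquad \|\omega\|_S=\sum_{p\in S}\|\omega_p\| .$$

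The sample-based margin of a record with label $y\in\{\pm1\}$ is

$$\rho(\omega)=\frac{y\sum_{p\in S}\langle\omega_p,\phi_p(x^{(p)})\rangle}{\|\omega\|_S}. \tag{1}$$

This is Eq. (6) of [1] with zero bias. A positive margin is understood to require a positive denominator. AMKL maximizes the minimum of (1) over the training set.

For scalar channels with linear kernels, let $z_i$ be the $i$-th training record with zeros in its absent entries. A vector with margin at least $\rho>0$ on all records, if one exists, is found by solving

$$y_i\langle\omega,z_i\rangle\ \ge\ \max\{1,\ \rho\|\omega\|_{S_i}\}\quad\text{for all } i. \tag{2}$$

This is a linear program. Our results use the margin (1) itself and none of the reformulations in [1].

### 2.2 MKL on Imputed Data

**Definition 1.** A *label-free representation* is a list of maps $\Phi_1,\dots,\Phi_M$ from records to unit balls of Hilbert spaces, chosen without access to labels. The maps may use fresh random coins for each record. The *dimension* of the representation is the sum of the dimensions of these spaces. Its classifiers are

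$$f=\sum_{k=1}^M\langle\omega_k,\Phi_k\rangle+b,\qquad\text{with norm }\ \|\omega\|=\sum_{k=1}^M\|\omega_k\|. \tag{3}$$

Any unsupervised imputation followed by normalized base kernels is of this form. The definition also covers missingness indicators, multiple imputation and kernels across channels. Choosing among several imputers by validation is covered by pooling their maps.

Standard MKL minimizes

$$\tfrac12\|\omega\|^2+C\sum_{i=1}^n(1-y_if_i)_+ , \tag{4}$$

where $f_i$ is the score of record $i$. The *hinge loss* of $f$ is $\mathbb E(1-yf)_+$ on a fresh record.

Hazan et al. [4] gave examples in which particular low-rank completions destroy separability. We seek bounds that hold for all representations in Definition 1.

### 2.3 Margin Lower Bounds

Beigel [5] proved that low-degree threshold representations of a decision list need exponentially large weights. This leads to exponentially small margins in every embedding [6]. Sherstov [7] proved a bound of the same kind for halfspaces, and Daniely and Feldman [8] applied such bounds to non-interactive learning.

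Under a fixed distribution, lower bounds for kernel methods usually rest on a large family of nearly orthogonal targets [9], [10]. Halfspaces contain only polynomially many such targets under any distribution [7], so we need a different argument.

Our proofs borrow the doubling step from [5], the hiding of relevant coordinates from [10], [11], outlier removal from [12], and random sparsification from [13]. We combine the doubling step with a pruning step that keeps the argument on inputs of non-negligible probability.

## 3 The Price of Imputation

### 3.1 The Ranked-Channel Problem

A record is a vector $z\in\{0,\pm1\}^m$ with independent entries,

$$\Pr[z_p=1]=\Pr[z_p=-1]=q/2,$$

where $z_p=0$ means that channel $p$ is absent. The missing ratio is $1-q$. An unknown permutation $\pi$ ranks the channels. The label $y$ is the value of the highest-ranked observed channel, and it is $+1$ if the record is empty. Thus the most authoritative available source decides. This rule is a decision list [14].

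With linear kernels, the weights $\omega_{\pi(i)}=4^{-i}$ give every nonempty record a sample-based margin of at least

$$\frac{1-1/3}{1+1/3}=\frac12 .$$

Throughout, $\pi$ is uniformly random. The unlabeled distribution does not depend on $\pi$. A label-free representation may therefore be built from this distribution and from any number of unlabeled records, including the training records. We condition on these and treat the representation as fixed.

### 3.2 Representations of Arbitrary Dimension

**Theorem 1.** *For every integer $t\ge1$ there is $c>0$ such that the following holds for all sufficiently large $m$ and all $q\in[m^{-c},c]$. Fix a label-free representation with at most $m^t$ maps. With probability at least $1-1/m$ over $\pi$, every classifier (3) with*

$$\|\omega\|\le\min\{m^t,\ 2^{c/q}\}$$

*has hinge loss at least $c$ on the ranked-channel problem.*

The Hilbert spaces may be infinite-dimensional, and $\omega$ and $b$ may be chosen with full knowledge of $\pi$. The logistic and exponential losses are at least half the hinge loss, so they have a floor as well. The constant $c$ given by the proof is very small, and we have not optimized it.

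### 3.3 Representations of Polynomial Dimension

If the channels are finite-dimensional, an imputer has only finitely many coordinates to write in. The cap $m^t$ on the norm can then be removed.

**Theorem 2.** *For every integer $t\ge1$ there is $c>0$ such that the following holds for all sufficiently large $m$ and all $q\in[m^{-c},c]$. Fix a label-free representation of dimension at most $m^t$. With probability at least $1-1/m$ over $\pi$, every classifier (3) with $\|\omega\|\le2^{c/q}$ and every event $E$ with $\Pr(E)\le m^{-2t-8}$ satisfy*

$$\mathbb E\big[(1-yf)_+\mathbf 1_{E^c}\big]\ge c .$$

*In particular, every such classifier has $\Pr[yf<1]>m^{-2t-8}$.*

Take $q=m^{-c}$. The sample-based margin is at least $1/2$, while the ordinary margin after any such imputation is at most $2^{-cm^c}$. This remains true after discarding any set of records of probability $m^{-2t-8}$. Decreasing $c$ preserves both theorems, so we use one constant $c=c(t)$ for the two.

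### 3.4 When Imputation Succeeds

The next result holds for arbitrary normalized base kernels.

**Theorem 3.** *Let each channel be observed independently with probability $q\in(0,1)$, and let the values and the label have any distribution given $S$. Suppose some $\omega$ has sample-based margin at least $\rho>0$ on almost every nonempty record. Let $\epsilon\in(0,1)$ and $L=\lceil 8q^{-1}\ln(1/\epsilon)\rceil<m$. Then zero-filling in feature space admits a classifier with hinge loss at most $\epsilon$ and norm at most*

$$\frac{4}{\rho q}\Big(\frac5\rho\Big)^{L}.$$

Fix $\rho=1/2$ and a sufficiently small constant $\epsilon$. For small $q$ and large $m$, Theorems 1 and 3 show that the worst-case norm needed after the best label-free imputation is $2^{\Theta(1/q)}$. This agrees with the observation in [1] that the advantage of AMKL grows with the missing ratio.

In the ranked-channel problem, the label depends on which channels are present. Some dependence of this kind is necessary for a gap.

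**Proposition 1.** *Suppose $S$ is independent of the complete sample and its label, and some $\omega$ has sample-based margin at least $\rho>0$ almost surely. Then the imputation $\Phi_p=\mathbb E[\phi_p(x^{(p)})\mid\text{record}]$ admits a classifier of norm $1/\rho$ with zero hinge loss.*

The experiments in [1] delete channels independently of the data. Our lower bounds therefore concern the structural absence that motivated [2], and they do not explain those particular experiments.

## 4 Generalization Analysis

Under independent absence, the sample size needed by the direct method grows only about linearly in $1/q$.

**Theorem 4.** *Let the channels be scalars in $[-1,1]$ with linear kernels, each observed independently with probability $q$. Let the values and the label have any distribution given $S$. Fix $\rho\in(0,1]$, $\delta\in(0,1)$ and $n\ge2$. With probability at least $1-\delta$ over $n$ training records, every $\omega$ with sample-based margin at least $\rho$ on all of them satisfies*

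$$\Pr[y\langle\omega,z\rangle\le0]=O\!\left(\frac{\ln(mn)\ln n}{q\rho^2n}+\frac{\ln(1/\delta)}{n}\right).$$

**Corollary 1.** *Fix $t\ge2$, and consider the ranked-channel problem with $q=c/(t\log_2m)$. For large $m$, each of the following holds with probability $1-O(1/m)$.*

*(a) For any fixed $\epsilon>0$ and a suitable $n=O(\log^2m\log\log m)$, program (2) with $\rho=1/2$ is feasible, and every solution has classification error at most $\epsilon$.*

*(b) For any label-free representation with at most $m^t$ maps, every minimizer of (4) with $Cn\le m^t$ has hinge loss at least $c$.*

*(c) Let an imputer fill the absent entries of each record with numbers in $[-1,1]$, by a label-free rule independent of the training set. If $n\le qm/8$, then for every $C>0$, every minimizer of (4) with linear base kernels has hinge loss at least $c$.*

Parts (a) and (c) compare a polylogarithmic sample size with $\Omega(m/\log m)$.

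A norm bound alone cannot force classification errors, because the true weights can be scaled down without changing their signs. A tiny margin does cause errors once the score contains noise. One irrelevant channel supplies that noise.

**Corollary 2.** *Fix $t\ge1$, and let $q=m^{-c}$ and $D=2^{\lfloor cm^c/2\rfloor}$. Add to the ranked-channel problem an independent, always observed channel $\xi\sim N(0,I_D/D)$ with a linear kernel. Let $2\le n\le D/4$. For large $m$, each of the following holds with probability $1-O(1/m)$.*

*(a) Weight vectors with sample-based margin at least $1/2$ on the training set exist, and all of them have classification error $O(m\ln n/n)$.*

*(b) Let $\Phi=(\Phi_1,\dots,\Phi_M)$ be a label-free representation of $z$ alone, of dimension at most $m^t$. Every kernel machine*

$$f(z,\xi)=\sum_{i=1}^n\alpha_i\big(\langle\Phi(z_i),\Phi(z)\rangle+\langle\xi_i,\xi\rangle\big)+b$$

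*has classification error at least $m^{-2t-9}$, however $\alpha$ and $b$ are chosen.*

Thus AMKL reaches error below $m^{-2t-9}$ with polynomially many records, while these kernel machines need $2^{m^{\Omega(1)}}$.

## 5 Conclusion

When absence is informative, the sample-based margin can be exponentially larger than the margin available after any label-free imputation. Under independent absence the worst-case price in norm is $2^{\Theta(1/q)}$, at constant sample-based margin and small constant hinge loss. Zero-filling already attains this order.

The results have two limits. They do not cover imputers trained with labels. For representations of unbounded dimension they bound the hinge loss only, and a comparable bound on the fraction of margin violations remains open.

## References

[1] X. Liu, L. Wang, X. Zhu, M. Li, E. Zhu, T. Liu, L. Liu, Y. Dou, and J. Yin, "Absent multiple kernel learning algorithms," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2020.

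[2] G. Chechik, G. Heitz, G. Elidan, P. Abbeel, and D. Koller, "Max-margin classification of data with absent features," *JMLR*, vol. 9, 2008.

[3] M. Le Morvan, J. Josse, E. Scornet, and G. Varoquaux, "What's a good imputation to predict with missing values?" in *NeurIPS*, 2021.

[4] E. Hazan, R. Livni, and Y. Mansour, "Classification with low rank and missing data," in *ICML*, 2015.

[5] R. Beigel, "Perceptrons, PP, and the polynomial hierarchy," *Computational Complexity*, vol. 4, 1994.

[6] H. Buhrman, N. Vereshchagin, and R. de Wolf, "On computation and communication with small bias," in *CCC*, 2007.

[7] A. A. Sherstov, "Halfspace matrices," *Computational Complexity*, vol. 17, 2008.

[8] A. Daniely and V. Feldman, "Locally private learning without interaction requires separation," in *NeurIPS*, 2019.

[9] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," in *COLT*, 2020.

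[10] A. Daniely and E. Malach, "Learning parities with neural networks," in *NeurIPS*, 2020.

[11] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

[12] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[13] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, 1998.

[14] R. L. Rivest, "Learning decision lists," *Machine Learning*, vol. 2, 1987.

[15] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

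[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Summary

Section B proves a lower bound for low-degree functions. Section C transfers it to arbitrary representations and proves Theorem 1. Section D proves Theorem 2. Section E proves the results of Section 3.4, and Section F those of Section 4.

A function on $\{0,\pm1\}^L$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. For $u\in\{0,\pm1\}^L$, let $y(u)$ be its first nonzero entry, with $y(0)=1$. Expectations and $L_2$ norms refer to the product distribution of Section 3.1. We use repeatedly that $(1-q)^{1/q}\ge1/4$ for $q\le1/2$.

## B Low-Degree Functions

We need the following inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [15]. If a real polynomial $P$ satisfies $b_1\le P(r)\le b_2$ for $r=0,\dots,k$, and $|P'(x)|\ge s$ for some $x\in[0,k]$, then

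$$\deg P\ge\sqrt{\frac{sk}{s+b_2-b_1}}. \tag{5}$$

Fix $d\ge1$ and put $k=10d^2$. Choose an integer $J$ so large that, with $K=d+Jk$,

$$2^{J-1}\ge(2K+2)^d. \tag{6}$$

Both $J$ and $K$ depend only on $d$.

Let $W_1,\dots,W_{IJ}$ be disjoint sets of positions, called *windows*. Each has at least $K$ elements, and every position of $W_{j+1}$ ranks above every position of $W_j$. Windows $W_{(i-1)J+1},\dots,W_{iJ}$ form *stage $i$*.

A *type* $\tau$ assigns a sign and a count to each window, with total count at most $K$. Its configurations have exactly that many entries of that sign in each window, and zeros elsewhere. They are equally likely and share a label $y(\tau)$. The stage of a nonempty type is the stage of its highest occupied window. For a function $g$, let $\bar g(\tau)$ be its average over the configurations of $\tau$.

**Lemma 1.** *Let $g$ have degree at most $d$, and let $0<v\le|g(0)|$. Suppose that $y(\tau)\bar g(\tau)\ge-2^{i-2}v$ for every $i\le I$ and every nonempty type $\tau$ of stage $i$. Then some type has $|\bar g(\tau)|\ge2^Iv$.*

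*Proof.* We first record a property of averages. Number the entries of a type $\tau$, and let $\tau_U$ be the type that keeps the entries in a subset $U$. Then $U\mapsto\bar g(\tau_U)$ is a multilinear polynomial of degree at most $d$ in the indicator vector of $U$.

To see this, place the numbered entries at random distinct positions of their windows. For a fixed placement, each coordinate of the configuration depends on at most one indicator, so $g$ has degree at most $d$ in the indicators. Averaging over placements gives $\bar g(\tau_U)$.

We now show by induction on $i$ that some type with at most $d$ entries, all in the first $i$ stages, has $|\bar g|\ge2^iv$. For $i=0$, take the empty type. Suppose we have such a type for $i-1$.

*Doubling.* Go through the windows of stage $i$ from lowest to highest. Let $\tau$ be the current type, with $V=|\bar g(\tau)|\ge2^{i-1}v$, and let $\sigma$ be the sign of $\bar g(\tau)$. For $0\le r\le k$, form $\tau_r$ by adding $r$ entries of sign $-\sigma$ in the next window.

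By the property above and symmetry in the added entries, $P(r)=\sigma\bar g(\tau_r)$ is a polynomial of degree at most $d$. We have $P(0)=V$. Since $y(\tau_1)=-\sigma$, the hypothesis gives $P(1)\le2^{i-2}v\le V/2$. Hence $|P'|\ge V/2$ somewhere in $[0,1]$.

If $|P(r)|\le2V$ held for all $r\le k$, then (5) would give $d\ge\sqrt{k/9}>d$. So some $\tau_r$ has $|\bar g(\tau_r)|>2V$, and it becomes the current type. After all $J$ windows, the current type has at most $K$ entries and satisfies $|\bar g|\ge2^{J+i-1}v$.

*Pruning.* For this type, the polynomial $U\mapsto\bar g(\tau_U)$ has at most $(K+1)^d$ monomials. By Möbius inversion, each coefficient has absolute value at most $2^d\max_{|U|\le d}|\bar g(\tau_U)|$. Evaluating at the full set and using (6),

$$\max_{|U|\le d}|\bar g(\tau_U)|\ge\frac{2^{J+i-1}v}{(2K+2)^d}\ge2^iv .$$

This completes the induction. ∎

In the next proof the windows shrink polynomially with the stage, while the values in Lemma 1 grow exponentially. A small constant bound on the loss is then enough to supply the hypothesis at every stage.

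**Lemma 2.** *For every $d$ there is $c_d>0$ with the following property. If $q\le c_d$ and $L=\lfloor1/q\rfloor$, then every $g$ on $\{0,\pm1\}^L$ of degree at most $d$ with $\|g\|_2\le2^{c_d/q}$ satisfies $\mathbb E(1-yg)_+\ge c_d$.*

*Proof.* Let $I=\lfloor L/(2J(K+1))\rfloor$. Give each window of stage $i$ the size $K+\lceil L/(8Ji^2)\rceil$. The total size is at most $IJ(K+1)+L\pi^2/48\le L$, so the windows fit.

Consider a type of stage $i$ with $r_w$ entries in window $w$ of size $n_w$. Every occupied window has $n_wq\ge1/(16Ji^2)$. The probability of the type is therefore at least

$$(1-q)^L\prod_w\binom{n_w}{r_w}\Big(\frac q2\Big)^{r_w}\ \ge\ \frac14\prod_w\Big(\frac{n_wq}{2K}\Big)^{r_w}\ \ge\ \mu_i:=\frac14(32JKi^2)^{-K}.$$

Put $\epsilon_d=\min\{1/8,\ \min_{i\ge1}2^{i-3}\mu_i\}$. This is positive and depends only on $d$.

Suppose $\mathbb E(1-yg)_+\le\epsilon_d$. The zero configuration has probability at least $1/4$, so $g(0)\ge1/2$. For a type of stage $i$, Jensen's inequality gives

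$$y(\tau)\bar g(\tau)\ge1-\epsilon_d/\mu_i\ge-2^{i-3}.$$

Lemma 1 with $v=1/2$ yields a type with $|\bar g|\ge2^{I-1}$. Hence $\|g\|_2\ge\mathbb E|g|\ge\mu_I2^{I-1}$.

For small $q$, the number $I$ is of order $1/q$, and $\mu_I$ is inverse-polynomial in $I$. So this bound exceeds $2^{c_d/q}$ for all $q\le c_d$, if $c_d\le\epsilon_d$ is chosen small enough. ∎

## C Proof of Theorem 1

*Removing the bias.* If $|b|>\|\omega\|$, then $f$ has constant sign. Its loss is then at least $1$ on an event of probability at least $1/3$, and both theorems hold.

Otherwise, regard the bias as the weight of one more, constant, map. This adds one map and one dimension, and it at most doubles the norm. After replacing $t$ by $t+1$, and halving $c$ at the end, it suffices to prove both theorems with $b=0$. In Theorem 2 the bound on $\Pr(E)$ then reads $m^{-2t-6}$.

From now on,

$$d=6t+24,\qquad \zeta=m^{-t-5},\qquad L=\lfloor1/q\rfloor .$$

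We take $c$ small, with $c\le\min\{c_d,1/4\}$. Then $L\le m^{1/4}$ and $(1-q)^L\le1/2$. Let $\Phi$ be the concatenation of the maps. We have $\|\Phi\|^2\le m^t$, $f=\langle\omega,\Phi\rangle$ and $|f|\le\|\omega\|$. The Hilbert norm $\|\omega\|_2$ is at most $\|\omega\|$.

**Lemma 3.** *Let $\Psi$ be a Hilbert-valued function of the record and the coins, with $\mathbb E\|\Psi\|^2\le m^t$. Let $R$ be a uniformly random tuple of distinct channels, of a given length at most $m^{1/4}$, drawn from a fixed set of at least $m^{3/4}$ channels. With probability at least $1-m^{-2}$, the following holds for every vector $w$. The function $h=\mathbb E[\langle w,\Psi\rangle\mid z_R]$ can be written as $g+e$, where $g$ has degree at most $d$, $\|g\|_2\le\|h\|_2$ and $\|e\|_2\le\zeta\|w\|_2$.*

*Proof.* Average over the coins, and take the orthogonal (Efron–Stein) decomposition $\Psi=\sum_{T\subseteq[m]}\Psi_T$ [16, Sec. 8.3], coordinate by coordinate in an orthonormal basis. Here $\Psi_T$ depends only on $z_T$, and

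$$\sum_T\mathbb E\|\Psi_T\|^2\le m^t,\qquad \mathbb E[\Psi\mid z_R]=\sum_{T\subseteq R}\Psi_T .$$

A fixed set $T$ lies in $R$ with probability at most $m^{-|T|/2}$. So the sum $\sum_{T\subseteq R,\,|T|>d}\mathbb E\|\Psi_T\|^2$ has expectation at most $m^{t-(d+1)/2}\le m^{-2}\zeta^2$. By Markov's inequality, it is at most $\zeta^2$ with probability at least $1-m^{-2}$.

Let $g$ collect the terms $\langle w,\Psi_T\rangle$ with $T\subseteq R$ and $|T|\le d$. Orthogonality and the Cauchy–Schwarz inequality give both bounds. ∎

*Proof of Theorem 1.* Let $R$ be the $L$ highest-ranked channels and $R'$ the next $L$. Let $X$ be the event that $z_{R'}$ has a nonzero entry and its first nonzero entry is $+1$. Then $\Pr(X)\ge1/4$, the event $X$ is independent of $z_R$, and the label equals $y(z_R)$ on $X$.

Condition on the tuple $R'$ and apply Lemma 3 to $\Psi=\Phi\mathbf 1_X$. Dividing by $\Pr(X)$, we obtain for every admissible $f$

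$$\mathbb E[f\mid z_R,X]=g+e,\qquad \|g\|_2\le\|\omega\|\le2^{c_d/q},\qquad\|e\|_2\le4\zeta m^t=4m^{-5}.$$

Jensen's inequality and Lemma 2 give

$$\mathbb E(1-yf)_+\ge\tfrac14\,\mathbb E\big(1-y(z_R)(g+e)\big)_+\ge\tfrac14(c_d-4m^{-5}).$$

This is at least $c$ if $c\le c_d/8$ and $m$ is large. ∎

## D Proof of Theorem 2

The error in Lemma 3 is proportional to the norm, which may now be exponential. We therefore move down the ranking one block at a time. At each block we remove outliers, whiten the features, and show that the size of $f$ falls by a polynomial factor.

Let $N\le m^t$ be the dimension. Put $\beta=m^{t+2}$ and $\lambda=4^{-1/q}$. For an event $G$, define

$$\Sigma_G=\mathbb E[\Phi\Phi^\top\mathbf 1_G]+\lambda I_N .$$

The following lemma is a regularized form of the outlier removal in [12].

**Lemma 4.** *Every event $A$ contains an event $G$ on which $\Phi^\top\Sigma_G^{-1}\Phi\le\beta$, and such that $\Pr(A\setminus G)\le\beta^{-1}N\ln(1+m^t/\lambda)$.*

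*Proof.* Set $A_0=A$, and obtain $A_{s+1}$ from $A_s$ by removing the points with $\Phi^\top\Sigma_{A_s}^{-1}\Phi>\beta$. Concavity of $\ln\det$ gives

$$\ln\det\Sigma_{A_{s+1}}\le\ln\det\Sigma_{A_s}-\beta\Pr(A_s\setminus A_{s+1}).$$

All eigenvalues lie in $[\lambda,\lambda+m^t]$, so summing over $s$ bounds the removed probability as claimed. Take $G=\bigcap_sA_s$. Since $\Sigma_{A_s}\to\Sigma_G$, the pointwise bound holds on $G$. ∎

**Blocks.** Put

$$a=t+3,\qquad I=\lceil(a+2)\log_2m\rceil,\qquad\Delta=IJK,\qquad H=\lfloor L/\Delta\rfloor .$$

Cut the top of the ranking into consecutive blocks. Blocks $R_1,\dots,R_H$ have size $\Delta$, and blocks $R_{H+1},R_{H+2}$ have size $L$. Since $\Delta=O_t(\log m)$, a small enough $c$ ensures $2^{c/q}\le m^{H+1}$.

For $j\le H+1$, let $X_j$ be the event that $z$ vanishes on $R_1,\dots,R_{j-1}$, and that $z_{R_{H+2}}$ has a nonzero entry and its first nonzero entry is $+1$. Let $G_0$ be the whole space. Obtain $G_j$ by applying Lemma 4 to $G_{j-1}\cap X_j$.

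The definition of $G_j$ uses only the blocks $R_1,\dots,R_{j-1}$ and $R_{H+2}$. Adding the removed probabilities gives, for large $m$,

$$\Pr(X_{H+1}\setminus G_{H+1})\le1/m. \tag{7}$$

Let $\Psi_j=\Sigma_{G_j}^{-1/2}\Phi\mathbf 1_{G_j}$, so that $\mathbb E\|\Psi_j\|^2\le N$. For $j\le H$, let $u_j$ be the first nonzero entry in the blocks after $R_j$. It exists on $X_j$.

Apply Lemma 3 to the two maps $\Psi_j\mathbf 1[u_j=\pm1]$ and the block $R_j$, conditionally on the other blocks. Apply it in the same way to $\Psi_{H+1}$ and $R_{H+1}$. In each case the map is determined by the other blocks. All $2H+1$ conclusions hold with probability at least $1-1/m$. Fix such a ranking.

**Scales.** Suppose that $f$ and $E$ violate the theorem. Define

$$v_j=\|\Sigma_{G_j}^{1/2}\omega\|_2=\big(\mathbb E[f^2\mathbf 1_{G_j}]+\lambda\|\omega\|_2^2\big)^{1/2}.$$

Then $f\mathbf 1_{G_j}=\langle\Sigma_{G_j}^{1/2}\omega,\Psi_j\rangle$, and $|f|\le\sqrt\beta\,v_j$ on $G_j$. Since $\lambda\|\omega\|_2^2\le1$, we get $v_j^2\le\sqrt\beta\,v_j\,\mathbb E[|f|\mathbf 1_{G_j}]+1$, and hence

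$$v_j\le1+\sqrt\beta\;\mathbb E[|f|\mathbf 1_{G_j}]. \tag{8}$$

The loss outside $E$ is less than $1$, and $\Pr(E)\sqrt\beta\le\zeta$. Therefore

$$\eta_j:=\mathbb E[(-yf)_+\mathbf 1_{G_j}]\le1+\zeta v_j. \tag{9}$$

**One step.** Fix $j\le H$ and $\sigma\in\{\pm1\}$. By Lemma 3,

$$h_\sigma:=\mathbb E\big[f\mathbf 1_{G_j}\mathbf 1[u_j=\sigma]\ \big|\ z_{R_j}\big]=g+e,\qquad\|g\|_2\le v_j,\quad\|e\|_2\le\zeta v_j .$$

On $G_j\cap\{z_{R_j}\ne0\}$ the label is $y(z_{R_j})$. Jensen's inequality gives

$$\mathbb E\big[(-y(z_{R_j})g)_+\mathbf 1[z_{R_j}\ne0]\big]\le\eta_j+\zeta v_j .$$

Divide $R_j$ into $IJ$ windows of size $K$. Every type has probability at least $\mu=\frac14(q/2)^K$. So every nonempty type satisfies $y(\tau)\bar g(\tau)\ge-(\eta_j+\zeta v_j)/\mu$.

If $|g(0)|>2(\eta_j+\zeta v_j)/\mu$, then Lemma 1 applies with $v=|g(0)|$ and gives $2^I|g(0)|\le v_j/\mu$. Since $2^{-I}\le\zeta$, in either case

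$$|g(0)|\le2(\eta_j+\zeta v_j)/\mu .$$

Also $|e(0)|\le2\zeta v_j$, because $\Pr[z_{R_j}=0]\ge1/4$.

On $G_j\cap X_{j+1}=G_j\cap\{z_{R_j}=0\}$ the label is $u_j$. Using $|f|=yf+2(-yf)_+$ on this event, and then (9),

$$\mathbb E[|f|\mathbf 1_{G_{j+1}}]\le|h_+(0)|+|h_-(0)|+2\eta_j\le\frac{14}{\mu}(1+\zeta v_j).$$

Take $c\le1/(2K)$, so that $14/\mu\le m$ for large $m$. Then (8) and $\zeta=m^{-a-2}$ give

$$v_{j+1}\le m^a+v_j/m .$$

Since $v_1\le\|\omega\|+1\le2m^{H+1}$, we conclude that $v_{H+1}\le4m^a$.

**The last block.** Write $X=X_{H+1}$, $G=G_{H+1}$ and $R=R_{H+1}$. The event $X$ has probability at least $1/16$ and is independent of $z_R$. On $X$ the label is $y(z_R)$. Lemma 3 gives

$$\mathbb E[f\mathbf 1_G\mid z_R,X]=g+e,\qquad\|g\|_2\le\|\omega\|\le2^{c_d/q},\qquad\|e\|_2\le16\zeta v_{H+1}\le64m^{-2}.$$

Split $X$ into $X\setminus G$, $G\setminus E$ and $G\cap E$. By (7),

$$\mathbb E\big[(1-yf\mathbf 1_G)_+\mathbf 1_X\big]\le\frac1m+c+\Pr(E)\big(1+\sqrt\beta\,v_{H+1}\big)\le c+\frac2m .$$

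Jensen's inequality now yields $\mathbb E(1-yg)_+\le16c+O(1/m)$. For $c\le c_d/32$ and large $m$, this contradicts Lemma 2.

The last assertion of the theorem follows by taking $E=\{yf<1\}$. ∎

## E Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Every singleton pattern has positive probability, so each $a_p=\|\omega_p\|$ is positive. Order the channels so that $a_1\ge\dots\ge a_m$. Note that $\rho\le1$.

We shrink the large gaps among the first $L$ weights. Put $\lambda_p=1$ for $p>L$. For $p=L,\dots,1$, put

$$\lambda_p=\min\Big\{\lambda_{p+1},\ \frac{4T_{p+1}}{\rho a_p}\Big\},\qquad\text{where }\ T_{p+1}=\sum_{i>p}\lambda_ia_i .$$

Let $\omega'_p=\lambda_p\omega_p$ and $a'_p=\lambda_pa_p$. Call $p$ a *cut* if $\lambda_p<\lambda_{p+1}$. At a cut we have $a'_p=4T_{p+1}/\rho$. It follows that the $a'_p$ are nonincreasing. Also $T_p\le(5/\rho)T_{p+1}$ for $p\le L$, so $\|\omega'\|\le(5/\rho)^LT_{L+1}$.

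We claim that $\omega'$ has sample-based margin at least $\rho/2$. Let $p=\min S$. If there is no cut at or after $p$, then $\omega'$ and $\omega$ agree on $S$.

Otherwise, let $s\ge p$ be the first cut. On $S$, the vector $\omega'$ differs from $\lambda_p\omega$ only at indices beyond $s$, and

$$\|\omega'-\lambda_p\omega\|_S\le T_{s+1}=\frac\rho4a'_s\le\frac\rho4\lambda_p\|\omega\|_S .$$

So the margin of $\omega'$ is at least $(\rho-\rho/4)/(1+\rho/4)\ge\rho/2$.

Next put $b_p=\min\{a'_p,a'_L\}$. Then $\sum_pb_p\ge\max\{La'_L,T_{L+1}\}$. Apply the Chernoff bound to $\sum_{p\in S}b_p/a'_L$. It shows that $\|\omega'\|_S\ge qT_{L+1}/2$, except with probability $e^{-qL/8}\le\epsilon$.

The zero-filled classifier with weights $4\omega'/(\rho qT_{L+1})$ has zero loss on this event and loss at most $1$ elsewhere. Its norm satisfies the stated bound. ∎

*Proof of Proposition 1.* Choose a pattern $S_0$ of positive probability. Let $\omega^*$ be the restriction of $\omega$ to $S_0$, divided by $\rho\|\omega\|_{S_0}$, so that $\|\omega^*\|=1/\rho$. By independence,

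$$y\sum_p\langle\omega^*_p,\phi_p(x^{(p)})\rangle\ge1$$

for almost every complete sample. The label is a function of the record, because it is the sign of the record's score under $\omega$. Taking the conditional expectation given the record yields $y\sum_p\langle\omega_p^*,\Phi_p\rangle\ge1$. ∎

## F Proofs of the Generalization Results

We use the standard relative VC bound [17, Sec. 5.1]. Suppose a class of events induces at most $\Gamma$ subsets on any $2n$ points. Then, with probability at least $1-\delta$, every event in the class that contains $j$ training points has probability $O((j+\ln(4\Gamma/\delta))/n)$.

*Proof of Theorem 4.* Let $k=\lceil A\ln n/(q\rho^2)\rceil$ for a large absolute constant $A$. Vectors with at most $k$ nonzero entries are covered directly by the VC bound, with $\ln\Gamma=O(k\ln(mn))$.

For any other $\omega$, choose $\theta>0$ so that the numbers $r_p=\min\{1,|\omega_p|/\theta\}$ sum to $k$. Form a random set $U$ by including each $p$ independently with probability $r_p$. Put $\omega'_p=\omega_p/r_p$ on $U$ and $\omega'_p=0$ elsewhere. Define the event

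$$\mathcal B(\omega')=\Big\{|U\cap S|\ge qk/2\ \text{ and }\ Y:=y\langle\omega',z\rangle-\tfrac\rho2\|\omega'\|_S\le0\Big\}.$$

For fixed $U$, this is the intersection of a fixed set with a halfspace in $2|U|$ variables. The events with $|U|\le2k$ therefore also have $\ln\Gamma=O(k\ln(mn))$.

Fix a labeled record, and write $r(S)=\sum_{p\in S}r_p$, so that $r(S)\le\|\omega\|_S/\theta$. Over the choice of $U$, the variable $Y$ is a sum of independent terms. Its non-deterministic terms are bounded by $2\theta$, and its variance is at most $4\theta\|\omega\|_S$.

The mean of $Y$ is at least $\frac\rho2\|\omega\|_S$ on a training record. It is at most $-\frac\rho2\|\omega\|_S$ on a record that $\omega$ misclassifies. In both cases, Bernstein's inequality shows that $Y$ has the sign of its mean except with probability $\exp(-\Omega(\rho^2r(S)))$.

For large $A$, this estimate and the Chernoff bound give three facts.

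- A training record lies in $\mathcal B(\omega')$ with probability at most $n^{-5}$. If $r(S)<qk/16$, the first condition is unlikely, and otherwise the second is.
- A fresh record has $r(S)\ge3qk/4$ except with probability $n^{-5}$. If it does and $\omega$ misclassifies it, then it lies in $\mathcal B(\omega')$ except with probability $2n^{-5}$.
- We have $|U|\le2k$ except with probability $n^{-5}$.

By Markov's inequality and a union bound, some outcome has $|U|\le2k$, has no training record in $\mathcal B(\omega')$, and satisfies

$$\Pr[y\langle\omega,z\rangle\le0]\le\Pr(\mathcal B(\omega'))+1/n .$$

The VC bound completes the proof. ∎

*Proof of Corollary 1.* (a) With probability $1-O(1/m)$, no training record is empty. A multiple of the weights in Section 3.1 then satisfies (2). Apply Theorem 4 with $\delta=1/m$.

(b) The zero classifier has objective $Cn$, so a minimizer has $\|\omega\|\le\sqrt{2Cn}\le m^t=2^{c/q}$. Apply Theorem 1.

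(c) Let $\hat z_i$ be the imputed records. Condition on the records other than the $i$-th, and on $S_i$. Except with probability $e^{-\Omega(qm)}$, we have $|S_i|\ge qm/2\ge4n$.

The restriction of $\hat z_i$ to $S_i$ is a uniform sign vector. The restrictions of the other records span a fixed subspace of dimension at most $|S_i|/4$. The squared distance to this subspace has mean at least $3|S_i|/4$. By the Hanson–Wright inequality [18, Thm. 6.2.1], it is at least $1$ except with probability $2e^{-\Omega(qm)}$.

So, with high probability, every $\hat z_i$ is at distance at least $1$ from the span of the others. There are then vectors $w_i$ with $\|w_i\|_2\le1$ and $\langle w_i,\hat z_j\rangle=\mathbf 1[i=j]$. The vector $\sum_iy_iw_i$ has zero training loss and norm at most $n\sqrt m\le m^2$. Hence every minimizer of (4) has norm at most $m^2$, whatever the value of $C$. Apply Theorem 1. ∎

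*Proof of Corollary 2.* Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_n$. Since $n\le D/4$, its singular values lie in $[1/4,2]$ except with probability $e^{-\Omega(D)}$ [18, Sec. 7.3]. We also assume that every training record has $z_i\ne0$, which fails with probability at most $De^{-qm}$.

(a) The weights of Section 3.1, with zero weight on $\xi$, have margin at least $1/2$. Now let $(\omega_0,\omega)$ be any vector with this margin on the training set, where $\omega_0$ is the weight on $\xi$.

Since $\sum_i\langle\omega_0,\xi_i\rangle^2\le4\|\omega_0\|^2$, all but $64$ training records have $|\langle\omega_0,\xi_i\rangle|\le\|\omega_0\|/4$. These records satisfy

$$y_i\langle\omega,z_i\rangle>\|\omega_0\|/8 .$$

This is a halfspace condition with $m+1$ parameters. By the VC bound, a fresh record violates it with probability $O(m\ln n/n)$. A fresh $\xi$ has $|\langle\omega_0,\xi\rangle|\le\|\omega_0\|/8$ except with probability $2e^{-D/128}$. When both conditions hold, the record is classified correctly.

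(b) If $\alpha=0$, the classifier is constant and has error at least $1/3$. Otherwise, scale $f$ so that $\|\Xi\alpha\|_2=\sqrt D$. Then $f=f_0(z)+\gamma$, where $\gamma$ is an independent standard normal variable and $f_0$ has the form (3). Since $\|\alpha\|_2\le4\sqrt D$, the norm of $f_0$ is at most

$$m^t\|\alpha\|_1\le4m^t\sqrt{nD}\le2m^tD\le2^{c/q}.$$

By Theorem 2, $\Pr[yf_0<1]>m^{-2t-8}$. The classification error is therefore at least $\Pr[\gamma<-1]\,m^{-2t-8}\ge m^{-2t-9}$. ∎
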